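# Gradient Norms Beat the Rate of Diversity-Adjusted SGD in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The progress of stochastic gradient descent (SGD) is limited by the ratio of noise to signal in its gradients. The diversity-adjusted step size of Yazdkhasti, Jiang and Stich tracks this ratio using the norm of the full gradient. On smooth nonconvex functions it gives an average squared gradient norm of $O(T^{-1/2})$. We show that gradient norms support a polynomially faster rate in every fixed dimension $d\ge2$, namely $T^{-1/2-1/(4d-2)+o(1)}$. The assumptions on the objective and the noise are unchanged, and the norms need only be correct up to a constant factor. For sufficiently coarse norms we also prove a lower bound of order $T^{-1/2-3/(d-2)}$ when $d\ge9$. In that model, the optimal exponent is therefore $1/2+\Theta(1/d)$.

## 1. Introduction

A good learning rate for SGD depends on how reliable the sampled gradients are, and this changes during training. Yazdkhasti et al. [13] address this with the idealized step size

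$$\gamma_t=\frac1L\cdot\frac{\|\nabla f(x_t)\|^2}{\|\nabla f(x_t)\|^2+\mathbb E_\xi\|\nabla f(x_t,\xi)-\nabla f(x_t)\|^2}.$$

Their main theorem concerns an $L$-smooth objective with initial gap $\Delta$ and gradient variance at most $\sigma^2$. It states that

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le\frac{2L\Delta+\sigma^2}{\sqrt T}.\tag{1}$$

Tuned SGD attains the same exponent without seeing $\|\nabla f\|$ [6]. This raises the question of whether gradient norms can do more than replace tuning.

They can. The function $\|\nabla f\|$ defines a metric in which $f$ is Lipschitz, and an algorithm can learn this metric without being affected by gradient noise. We use the metric to propose long jumps, and stochastic gradients to test them. This raises the exponent in (1) from $1/2$ to $d/(2d-1)-o(1)$, with every oracle call counted. To our knowledge, no earlier result improves the exponent on this class in all fixed dimensions.

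## 2. Related Works

Yin et al. [14] introduced gradient diversity to choose batch sizes, and Schaul et al. [11] derived a related step size for quadratics. Like [13], they use the signal-to-noise ratio only at the current point.

Ghadimi and Lan [6] proved the rate $O(L\Delta/T+\sigma\sqrt{L\Delta/T})$ for tuned SGD. Recent parameter-free methods, such as that of Zhao et al. [15], take this rate as their target. Arjevani et al. [2] proved it optimal when the dimension may grow with $T$ and no norms are supplied.

Vavasis [12], Bubeck and Mikulincer [3], and Hollender and Zampetakis [7] exploit fixed dimension with exact oracles. For unconstrained problems with a bounded gap, such gains are confined to small $d$. Gradient descent has the optimal randomized exponent for $d\ge7$ by [16], and for $d\ge6$ by Ou and Paudice [10]. We improve the cost of noise, which those lower bounds do not address.

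Several of our tools are borrowed. Weighting length by $\|\nabla f\|$ is classical for the eikonal equation. The hope that a known metric shortens a search comes from binary search in graphs [4]. Telescoping volume ratios across scales is standard in metric embeddings [5], and our confidence amplification follows [9]. The lower bound combines a hidden random path [1, 3] with Lasry–Lions smoothing [8].

## 3. Proposed Methods

**Problem Setting.** We minimize $f(x)=\mathbb E_\xi f(x,\xi)$ over $\mathbb R^d$, $d\ge2$, and write $\Delta=f(x_0)-f^\star$. (For $d=1$, add a dummy coordinate.) A *query* at $x$ returns a fresh stochastic gradient and a number $\nu(x)$, where $\nu$ is a fixed function with

$$\|\nabla f(x)\|\le\nu(x)\le\Lambda\|\nabla f(x)\|.\tag{2}$$

The step size of [13] uses $\Lambda=1$. The sequence $x_0,\dots,x_{T-1}$ lists all query points. The method knows $L,\sigma,\Lambda,T$, but not $\Delta$.

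**Metric Derivation.** The method runs in epochs, each starting where the previous one ended. At the starting point $q_0$ it computes the diversity proxy

$$D=1+\sigma^2/\nu(q_0)^2.$$

If $\nu(q_0)=0$ or $D>T$, it *freezes* and spends all remaining queries at $q_0$. Otherwise it sets $\epsilon=\nu(q_0)/(16\Lambda)$ and, for this epoch, replaces $f$ by $y\mapsto(L/\epsilon^2)f(\epsilon y/L)$. In these units $f$ is $1$-smooth, $\nu(q_0)=16\Lambda$, and the variance is at most $256\Lambda^2D$.

Let $\Omega$ be the closed Euclidean ball about $q_0$ of radius $R=D^{1/d}/(9\Lambda)$, and let $\bar\nu=\max\{1,\nu\}$. The method *surveys* $\Omega$ as follows. Beginning with $q_0$, it repeatedly queries an uncovered point $a\in\Omega$ and covers the closed ball of radius $\bar\nu(a)/(2\Lambda)$ about $a$. Each newly covered point $x$ receives the weight $n(x)=2\bar\nu(a)$. Define

$$\rho(x,y)=\inf\int n\,ds,$$

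where the infimum is over polygonal paths from $x$ to $y$ in $\Omega$. Lemma 3 shows that

$$\|x-y\|\le\rho(x,y),\qquad|f(x)-f(y)|\le\rho(x,y).\tag{3}$$

**Recursive Descent.** Set

$$\lambda_k=32\Lambda^2+k,\quad\lambda=32\Lambda^2+\lceil\log_2T\rceil,\quad p=\lceil\log_2(16\lambda)\rceil,\quad\delta_k=2^{k-p},\quad K=e^{p\sqrt{\log T}}.$$

Write $\mathcal B(y,r)$ for a closed $\rho$-ball. A point $y\in\Omega$ is *good at level $k$* if

$$\operatorname{vol}\mathcal B(y,2^{k+p})\le K\operatorname{vol}\mathcal B(y,2^{k-p}),$$

and *bad* otherwise. Deciding this takes no further queries.

Each move below earns a *credit*, which is the decrease of $f$ that it claims. A call with target $r$ earns total credit $r$ unless the epoch ends early.

> **Descend$(r,k)$**, for $0<r\le2^k$, at the current point $q$.
>
> **If $k=0$:** query $\nu(q)$. If $\nu(q)\le8\Lambda$, *interrupt* the epoch at $q$. Otherwise estimate $\nabla f(q)$ to within $\|\nabla f(q)\|/4$, move a distance $4\Lambda r/\nu(q)$ against the estimate, and earn credit $r$.
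>
> **If $k\ge1$:**
> 1. Choose a maximal set of *candidates*: points of $\mathcal B(q,\lambda2^k)$ that are good at level $k$ and have pairwise $\rho$-distances greater than $2\delta_k$.
> 2. For each candidate $c$, compute an estimate $G(c)$ of $f(q)-f(c)$ to within $\delta_k$. Put $\ell(c)=\min\{r,G(c)-\delta_k\}$.
> 3. Among candidates with $\rho(q,c)\le\lambda_k\ell(c)$, move to one with the largest $\ell(c)$ and earn credit $\ell=\ell(c)$. If there is none, stay and put $\ell=0$.
> 4. Put $r_1=\min\{r-\ell,2^{k-1}\}$ and $r_2=r-\ell-r_1$. Call Descend$(r_1,k-1)$ and then Descend$(r_2,k-1)$, omitting calls with target zero.

Let $m\ge0$ be the least integer with $R/\lambda\le2^m$, and let $M=(m+1)^{1+6\sqrt{\log T}}$. An epoch makes $\lceil D\rceil$ queries at $q_0$, surveys $\Omega$, and runs Descend$(R/\lambda,m)$. It stops early if the number of calls would exceed $M$. Every epoch that is not interrupted is called *complete*. The whole method is cut off after $T$ queries. Appendix C gives the two estimators.

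**Discussion.** The recursion appears to branch twice at every level. However, a second subcall can only visit points that are bad at its parent's level, because a good point would have produced a longer jump in step 3. A volume argument shows that no point is bad at many levels. Almost all of the recursion tree is therefore absent.

For comparison, $D$ diversity-adjusted steps at diversity $D$ guarantee a decrease of order $\|\nabla f\|^2/L$. A complete epoch gains about $D^{1/d}$ times as much.

## 4. Convergence Rate

**Theorem 1** *Let Assumptions 1 and 2 and condition (2) hold, with $d\ge2$ and $T\ge3$. The query points of the proposed method satisfy*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le e^{C\sqrt{\log T}\log\log T}\left[\frac{L\Delta+\sigma^2}{T}+\left(\frac{L\Delta\,\sigma^{2-2/d}}{T}\right)^{\frac d{2d-1}}\right],\tag{4}$$

*where $C$ depends only on $\Lambda$. In particular, the average is at most*

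$$(L\Delta+\sigma^2)\,T^{-\frac12-\frac1{4d-2}+o(1)}.$$

**Theorem 2** *There is an absolute constant $\Lambda_0$ with the following property. For every $d\ge9$, every $T$, and every randomized algorithm, there is an instance with $L=\sigma=1$, $\Delta\le1$ and $\Lambda=\Lambda_0$ on which, with probability at least $7/10$,*

$$\min_{t<T}\|\nabla f(x_t)\|^2\ge c_d\,T^{-\frac12-\frac3{d-2}}.$$

*Here $c_d>0$ depends only on $d$.*

Theorem 1 includes the exact norms used in [13]. Theorem 2 shows that its gain has the right order in $1/d$ for every fixed $\Lambda\ge\Lambda_0$. We do not prove this lower bound for exact norms.

## 5. Conclusion

With access to gradient norms, the exponent in (1) can be improved in every fixed dimension. The result concerns query complexity, and we report no experiments. Our bound overtakes (1) only when $\log T$ is large compared with $d^2\log^2d$, and we have not bounded the computation between queries. The method also needs $T$ and a variance bound, whereas [13] uses the exact local variance. Two questions remain: the precise exponent for coarse norms, and whether exact norms allow a larger one.

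## Appendix A. Assumptions and Proofs

We state the smoothness and variance assumptions of [13] in their standard form.

**Assumption 1** *($L$-smooth) The gradient $\nabla f$ is $L$-Lipschitz, and $f^\star=\inf f$ is finite.*

**Assumption 2** *(Bounded variance) For all $x$, $\mathbb E\nabla f(x,\xi)=\nabla f(x)$ and $\mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.*

### A.1. Upper Bound

Here $C$ denotes constants depending only on $\Lambda$, and $W$ denotes factors bounded by $e^{C\sqrt{\log T}\log\log T}$. Both may change between occurrences. Since $m\le\log_2T$, we have $\lambda_m\le\lambda$, and each of $\lambda,2^p,K,M$ is at most $W$.

The *cost* of a sequence of queries is the sum of $\|\nabla f\|^2$ over it. Lemmas 3–5 use the rescaled units of one epoch.

**Lemma 3** *The survey terminates and costs at most $CD$. With $g=\max\{1,\|\nabla f\|\}$, on $\Omega$ we have*

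$$g\le n\le4\Lambda g,\qquad g\le16\Lambda+R\le C\sqrt D.$$

*In particular, (3) holds.*

**Proof** The function $g$ is $1$-Lipschitz and $g(q_0)\le16\Lambda$, which gives the second bound. Also $g\le\bar\nu\le\Lambda g$. On the ball covered by $a$, we therefore have $g(a)/2\le g\le3g(a)/2$. This gives the first bound, and integration along paths gives (3).

If $R\le8$, the first ball covers $\Omega$. Suppose $R>8$, so that $g\le3\Lambda R$ on $\Omega$. If $a'$ is surveyed after $a$, then $g(a)<2\Lambda\|a-a'\|$, and hence $g(a')<3\Lambda\|a-a'\|$. The balls of radius $g(a)/(6\Lambda)$ about the survey points are thus disjoint. They lie within distance $3R/2$ of $q_0$. Comparing volumes and using $g\ge1$,

$$\sum_ag(a)^2\le\sum_ag(a)^d\le(9\Lambda R)^d=D.\qquad\blacksquare$$

**Lemma 4** *Each call has at most $K$ candidates. Each $y\in\Omega$ is bad at no more than $6\sqrt{\log T}$ of the levels $1,\dots,m$.*

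**Proof** The balls $\mathcal B(c,\delta_k)$ about the candidates are disjoint. Let $c^*$ be the center of one with least volume. All of them lie in $\mathcal B(c^*,2^{k+p})$. Since $c^*$ is good, there are at most $K$.

For the second claim assume $m\ge1$, so $R>\lambda$. Then $2^p\le32R$ and $n\le8\Lambda R$, while $9\Lambda R\le T^{1/d}$. Shrink $\Omega$ toward $y$ by the factor $T^{-3/d}$. Every point of the image has $\rho$-distance from $y$ at most

$$2RT^{-2/d}\le\frac2{81R}\le2^{-p}.$$

Thus $V_j=\operatorname{vol}\mathcal B(y,2^j)$ satisfies $V_{-p}\ge T^{-3}\operatorname{vol}\Omega$. Expand the product below into ratios $V_{j+1}/V_j\ge1$. Each ratio occurs at most $2p$ times, so

$$\prod_{k=1}^m\frac{V_{k+p}}{V_{k-p}}\le\left(\frac{\operatorname{vol}\Omega}{V_{-p}}\right)^{2p}\le T^{6p}.$$

Each bad level contributes a factor greater than $e^{p\sqrt{\log T}}$. ∎

**Lemma 5** *A move at level $k$ with credit $\ell$ stays in $\Omega$ and covers $\rho$-distance at most $\lambda_k\ell$. If all estimates are accurate, each move lowers $f$ by at least its credit, and the limit of $M$ calls never stops the epoch.*

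**Proof** For $k\ge1$, the claims about a move follow from steps 1–3.

For $k=0$, the step length is $s=4\Lambda r/\nu(q)\le r/2$. Total credit is at most $R/\lambda$, so induction and (3) show that the step stays in $\Omega$. Along the step, $n\le8\Lambda\nu(q)$, so its weighted length is at most $32\Lambda^2r$. With an accurate estimate, the derivative at $q$ in the step direction is at most $-\|\nabla f(q)\|/2$. Hence $f$ falls by at least

$$\tfrac12s\|\nabla f(q)\|-\tfrac12s^2\ge2r-r/8\ge r.$$

Now assume all estimates so far are accurate. Consider a call at level $k\ge1$ that starts at $q$ and earns $\ell$ in step 3. Let $y$ be the starting point of its second subcall, or of any descendant of that subcall. We claim that $y$ is bad at level $k$.

Let $b$ be the credit earned between $q$ and $y$. The second subcall exists only if $r_1=2^{k-1}$, so $\ell+2^{k-1}\le b\le r$. All moves after step 3 have level below $k$. Therefore

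$$f(q)-f(y)\ge b,\qquad\rho(q,y)\le\lambda_k\ell+\lambda_{k-1}(b-\ell)\le\lambda_kb-2^{k-1}.$$

Suppose $y$ were good. It lies in $\mathcal B(q,\lambda2^k)$, so maximality gives a candidate $c$ with $\rho(y,c)\le2\delta_k$. By (3) and accuracy,

$$\ell(c)\ge b-4\delta_k>\ell.$$

Since $(4\lambda_k+2)\delta_k\le2^{k-1}$, we also have

$$\rho(q,c)\le\lambda_kb-2^{k-1}+2\delta_k\le\lambda_k(b-4\delta_k)\le\lambda_k\ell(c).$$

This contradicts the choice in step 3 and proves the claim.

Each call is identified by a word of length at most $m$ in the letters "first" and "second". By the claim, each occurrence of "second" makes the call's starting point bad at a different level. Lemma 4 allows at most $6\sqrt{\log T}$ occurrences. There are at most $(m+1)^{1+6\sqrt{\log T}}=M$ such words. ∎

**Lemma 6** *In the original units, consider an epoch from $q_0$ to $q'$. Put $\nu_0=\nu(q_0)$, and let $\chi$ indicate that the epoch is complete. Conditionally on the past:*

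1. *The epoch makes at least $D$ queries and has expected cost at most $WD\nu_0^2$.*
2. *Always $\nu(q')^2\le CD\nu_0^2$. If $\chi=0$, then $\nu(q')\le\nu_0/2$.*
3. *We have*
$$\mathbb E[f(q')-f^\star]\le\Big(1+\frac1T\Big)(f(q_0)-f^\star)-\frac{D^{1/d}\nu_0^2}{WL}\,\mathbb E\chi.$$

**Proof** In rescaled units, the initial queries, the survey, and each of at most $M$ further norm queries cost at most $CD$. There are at most $MK$ estimates. By Lemma 11, each has expected cost at most $WD$, and all are accurate except with probability $T^{-2}$. This proves part 1. Part 2 follows from Lemma 3 and the interruption rule.

By Lemma 5, the rescaled change in $f$ is at most $-\chi R/\lambda$ when all estimates are accurate. By Lemma 5 and (3), it is always at most $R$. In the original units this gives

$$\mathbb E[f(q')-f(q_0)]\le\frac{\epsilon^2}L\Big(-\frac R\lambda\mathbb E\chi+\frac{2R}{T^2}\Big).$$

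Finally, $R\le\sqrt T$ and $\epsilon^2\le\|\nabla f(q_0)\|^2/256\le L(f(q_0)-f^\star)/128$. Part 3 follows. ∎

**Proof** [Proof of Theorem 1] For the analysis, run the first $T$ epochs to their ends, unless the method freezes first. Let $\nu_i,D_i,\chi_i$ refer to epoch $i$, with epochs after freezing contributing zero. Iterating part 3 of Lemma 6 gives

$$\mathbb E\sum_i\chi_iD_i^{1/d}\nu_i^2\le WL\Delta.\tag{5}$$

Let $I$ be the set of epochs begun within the first $T$ queries. Since epoch $i$ makes at least $D_i$ queries and $D_i\le T$, we have $\sum_{i\in I}D_i\le2T$. Queries at a frozen point cost at most $2\sigma^2$ in total. Membership in $I$ is determined before an epoch starts, so

$$\mathbb E\sum_{t<T}\|\nabla f(x_t)\|^2\le2\sigma^2+W\,\mathbb E\sum_{i\in I}D_i\nu_i^2.\tag{6}$$

Recall that $D_i\nu_i^2=\nu_i^2+\sigma^2$. Split $I$ into blocks by cutting after each complete epoch. Within a block, $\nu_i$ falls by a factor of at least two each time, while $\nu_i^2\ge\sigma^2/T$. A block starting at $j$ therefore contributes at most $C(\nu_j^2+\sigma^2\log T)$.

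For the first block, $\nu_j^2\le2\Lambda^2L\Delta$. For any other block, epoch $j-1$ is complete and $\nu_j^2+\sigma^2\le CD_{j-1}\nu_{j-1}^2$. Hence

$$\sum_{i\in I}D_i\nu_i^2\le C\log T\Big(L\Delta+\sigma^2+\sum_{i\in I}\chi_iD_i\nu_i^2\Big).\tag{7}$$

For any $u>0$, considering $\nu_i^2\le u$ and $\nu_i^2>u$ separately gives

$$D_i\nu_i^2\le uD_i+(1+\sigma^2/u)^{1-1/d}D_i^{1/d}\nu_i^2.$$

By (5), the last sum in (7) thus has expectation at most

$$2uT+WL\Delta\big(1+(\sigma^2/u)^{1-1/d}\big).$$

Take $u=(L\Delta\sigma^{2-2/d}/T)^{d/(2d-1)}$, or let $u\downarrow0$ if this value is zero. Substituting into (7) and (6) proves (4). ∎

### A.2. Lower Bound

The notation of this subsection is independent of A.1, and $C$ may depend on $d$. The instance has a valley along a random path. Nested terraces hide the distant parts of the valley. At many places the path turns between gentle walls, so coarse norms do not reveal the turn.

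**The path.** Write $x=(s,z)\in\mathbb R\times\mathbb R^{d-1}$. Let $B$ be an even integer, sufficiently large in terms of $d$, and put

$$\kappa=\lfloor(d-1)/2\rfloor-3,\qquad N_k=B^{k+6},\qquad w=N_{-1},\qquad N=N_\kappa.$$

Build a tree of intervals whose root $[0,N]$ has level $\kappa$. The right half of each node of level $k\ge1$ is divided into $B/2$ children of length $N_{k-1}$. Let $s_v$ and $e_v$ be the midpoint and right end of node $v$.

Take independent vectors $\omega_v,\omega'_v$, uniform in the unit ball of $\mathbb R^{d-1}$. Set $c_v=0$ at the root, and $c_v=c_{\mathrm{parent}(v)}+N_k\omega_v/100$ at any other node of level $k$. Every node supplies a knot $(s_v,c_v)$. A leaf supplies three more:

$$p_v=(s_v+10w,c_v),\qquad(s_v+11w,c'_v),\qquad(e_v,c'_v),$$

where $c'_v=c_v+w\omega'_v/100$. Put $J_v=[s_v+10w,s_v+11w]$.

Let $\gamma$ interpolate the knots linearly and be constant beyond them. Let $\Gamma$ be its graph over $(-\infty,N]$. Its initial ray counts as a segment. Summing displacements gives, for $v$ of level $k$,

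$$\|\gamma(s)-c_v\|\le N_{k-1}/50\qquad(s_v\le s\le e_v).\tag{8}$$

The left half of each non-root node carries a single segment. Applying (8) to its parent shows that $\gamma$ is $1/10$-Lipschitz.

**The objective.** Let $\beta=100$. Define $\psi(r)=r^2/4$ for $r\le2\beta$, and $\psi(r)=\beta r-\beta^2$ otherwise. We use four kinds of *pieces*:

- The *background* is $5+s+\sqrt{1+\|x\|^2}$.
- Each segment $\Sigma$ of $\Gamma$ has a *core* $\frac14\operatorname{dist}^2(x,\Sigma)$.
- Each node $v$ of level $k$ has a *terrace*
$$Q_v(x)=5+2(s-s_v)+\operatorname{dist}^2(x,\mathcal C_v)+\operatorname{dist}^2(x,\mathcal Z_v),$$
where $\mathcal C_v=\{\|z-c_v\|\le s-s_v\}$ and $\mathcal Z_v=\{s\le e_v,\ \|z-c_v\|\le10N_{k-1}\}$.
- Each of the three segments $\Sigma$ over the right half of a leaf $v$ has a *ramp*
$$\psi(\operatorname{dist}(x,\Sigma))+\psi(\operatorname{dist}(s,J_v))+(\|x-p_v\|-2w)_+^2.$$

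Since $\operatorname{dist}(x,\mathcal C_v)\ge s_v-s$,

$$Q_v\ge3+\tfrac14\operatorname{dist}^2(\cdot,\mathcal C_v)+\operatorname{dist}^2(\cdot,\mathcal Z_v).\tag{9}$$

All pieces are nonnegative and $4$-smooth. Let $H$ be their minimum, and call a piece *active* where it attains this minimum. Define

$$h(x)=\max_y\{H(y)-8\|x-y\|^2\},\qquad f(x)=h(x)-s.$$

Ramps matter only locally. With $r=\|y-p_v\|$,

$$r\ge2w\quad\Longrightarrow\quad\text{each ramp of }v\text{ exceeds }\min\{Q_v(y),r^2/4\}\text{ at }y.\tag{10}$$

For $r>4w$, the last term of the ramp suffices. For $2w\le r\le4w$, we have $Q_v(y)\le5+28w$. The two distances in the ramp sum to at least $0.49w$, so the ramp is at least $49w-2\beta^2$. This proves (10). Note that $r^2/4$ bounds from above any core whose segment contains $p_v$.

**Lemma 7** *For any nonempty subfamily of pieces, the corresponding $h$ is $16$-smooth and the maximizer $y$ at $x$ is unique. Moreover:*

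1. *$\nabla h(x)=16(y-x)$ is a convex combination of the gradients of the pieces active at $y$.*
2. *Any piece $P$ with $P(y)\le H(y)$ satisfies $P(x)\le9H(x)$.*
3. *Adding pieces that leave $H(y)$ unchanged leaves $\nabla h(x)$ unchanged.*

**Proof** The function $\phi=8\|\cdot\|^2-H$ is a maximum of $12$-strongly convex functions, and $h(x)=\phi^*(16x)-8\|x\|^2$. The first term is convex and $(256/12)$-smooth. This gives smoothness and uniqueness. The condition $16x\in\partial\phi(y)$ gives part 1.

Each piece satisfies $\|\nabla P\|^2\le8P$, so $\sqrt P$ and $\sqrt H$ are $\sqrt2$-Lipschitz. Also $8\|x-y\|^2\le H(y)$. Hence $\sqrt{P(x)}\le\frac32\sqrt{H(y)}\le3\sqrt{H(x)}$, which is part 2. In part 3, $y$ remains a maximizer. ∎

**Lemma 8** *We have $f(0)-\inf f\le N+1$. Also $\|\nabla f(x)\|\ge1/9$, unless the core of the last segment is active at the maximizer $y$.*

**Proof** Every piece minus $s$ is at least $-N-1$, and $h\ge H$. Since $H(y)\le\|y\|^2/4$, we have $f(0)=0$. This proves the first claim.

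Write $y=(s,z)$ and assume the last core is inactive. Let $\mathbf e$ be the first coordinate vector. An active core has gradient $\zeta/2$, where $y-\zeta$ is a nearest point of $\Gamma$ other than its endpoint. By (10), an active ramp has vanishing last term and also uses such a nearest point. If $\|\zeta\|\le2\beta$, comparison with the core shows that its gradient is $\zeta/2$. Otherwise its gradient is $\beta\zeta/\|\zeta\|+b\mathbf e$ with $|b|\le\beta$.

If $\operatorname{dist}(y,\Gamma)\le1$, only cores and ramps can be active. Then $\|\nabla h(x)\|\le1/2$, and the claim follows.

Otherwise choose a unit vector $\theta$ with $z-\gamma(s)=\|z-\gamma(s)\|\theta$. Put $V=(1/4,\theta)$ if $s>0$, and $V=(-1/4,\theta)$ if not. By Lemma 7, it suffices to show $\langle V,\nabla P(y)-\mathbf e\rangle\ge1/8$ for each active $P$.

*Cores and ramps.* Optimality of the nearest point gives $|\zeta_s|\le\|\zeta_z\|/10$. Thus $\|z-\gamma(s)-\zeta_z\|\le\|\zeta_z\|/100$, and so $\langle V,\zeta\rangle\ge0.9\|\zeta\|$. The two forms of the gradient give the lower bounds $0.45-0.25$ and $0.65\beta-0.25$.

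*Background.* Activity implies $\|y\|^2\ge20$. Since $\|\gamma(s)\|\le|s|/10$,

$$\langle V,y\rangle\ge0.15|s|+\|z-\gamma(s)\|\ge0.136\|y\|.$$

Dividing by $\sqrt{1+\|y\|^2}$ gives the bound.

*Terraces.* Let $r=\|y-(s_v,c_v)\|$. If $s\le s_v$, then $Q_v(y)\ge5-2r+r^2/2>r^2/4$, so $Q_v$ is inactive. Hence $s>s_v>0$. With $q=z-c_v$ and $\hat q=q/\|q\|$,

$$\nabla Q_v-\mathbf e=\big(1+2(s-e_v)_+\big)\mathbf e+(\|q\|-s+s_v)_+(-1,\hat q)+2(\|q\|-10N_{k-1})_+(0,\hat q).$$

If either of the last two terms is nonzero, then $\|\gamma(s)-c_v\|\le\|q\|/10$. For the first of them this follows from the Lipschitz bound. For the second it follows from (8) when $s\le e_v$. When $s>e_v$, activity gives $(s-e_v)^2\le\frac14\|y-(e_v,\gamma(e_v))\|^2$. Hence $s-e_v\le0.6\|q\|$, and the same bound follows.

In these cases $\langle\theta,\hat q\rangle\ge9/11$. So both terms have nonnegative inner product with $V$, while the first term contributes at least $1/4$. ∎

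**Cutting the path.** Call a leaf *inner* if neither it nor any non-root ancestor is among the first or last ten children of its parent. There are at least $(B/4)^\kappa$ inner leaves. Fix one, $u$, and let $\tau=s_u+10w$. Let $\mathcal F$ be generated by the vectors that determine the knots up to $p_u$. We use two subfamilies of pieces:

- $H_0$ uses the background, the terraces with $s_v\le s_u$, and the cores and ramps of segments ending at or before $p_u$. It is $\mathcal F$-measurable.
- $H_1$ also uses the core over $J_u$ and the other two ramps of $u$.

Define $h_0,h_1,f_0,f_1$ accordingly, and call the remaining pieces *far*.

For $-1\le k<\kappa$, let $v$ be the ancestor of $u$ of level $k+1$, possibly $u$ itself. The ball of radius $4N_k$ about $p_u$ lies in $\mathcal C_v\cap\mathcal Z_v$, so $H_0\le5+N_{k+1}$ there. Using the background outside the largest ball, we obtain

$$H_0(x)\le CB^2\max\{\|x-p_u\|,w\}.\tag{11}$$

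**Lemma 9** *If $\nabla f_0(x)\ne\nabla f_1(x)$, then $\|x-p_u\|<3w$ and both gradients have norm at most $C_1=24\beta+1$.*

**Proof** Let $y$ be the maximizer for $h_0$, and put $r=\|y-p_u\|$. By Lemma 7, some added piece $P$ has $P(y)=H_1(y)<H_0(y)$.

We first note that $r<2w$. For a ramp this is (10). For the added core, $r\ge2w$ would give $P(y)\ge r^2/20$, contradicting (11).

Next, $\|\nabla P(y)\|\le4\beta$. This is immediate for a ramp. For the core, comparison with the ramp of the same segment $\Sigma$ gives $\operatorname{dist}(y,\Sigma)\le8\beta$.

Compare $P$ with the piece of the same kind on the segment ending at $p_u$. This shows that some later point of $\Gamma$ is closer to $y$ than $p_u$ is. Seen from $p_u$, the later path lies within $6^\circ$ of $\mathbf e$, and the earlier path within $6^\circ$ of $-\mathbf e$. Hence $y$ is at distance at least $r/2$ from the earlier path.

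The first ramp of $u$ gives $H_0(y)\le2\beta r$. If a core is active for $H_0$ at $y$, then $r^2/16\le2\beta r$, so that core has gradient norm at most $8\beta$. An active ramp has gradient norm at most $2\beta$ by (10). The only terrace that can be active is $Q_u$, with gradient $2\mathbf e$. The background has gradient norm at most $2$. Thus $\|\nabla h_0(x)\|\le8\beta$ and $\|x-y\|\le\beta/2$.

Finally, the maximizer $y_1$ for $h_1$ satisfies

$$8\|x-y_1\|^2\le8\|x-y\|^2+P(y_1)-P(y)\le2\beta^2+4\beta\|y_1-y\|+2\|y_1-y\|^2.$$

Together with $\|y_1-y\|\le\|x-y_1\|+\beta/2$, this gives $\|x-y_1\|\le3\beta/2$. So $\|\nabla h_1(x)\|\le24\beta$. ∎

Call $x$ *exposed* if some far piece has $P(x)\le9H_0(x)$. By Lemmas 7 and 8, an unexposed point satisfies

$$\nabla f(x)=\nabla f_1(x),\qquad\|\nabla f(x)\|\ge1/9.\tag{12}$$

**Lemma 10** *For every $x$, $\Pr(x\text{ is exposed}\mid\mathcal F)\le CB^{-(d-1)}$.*

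**Proof** Put $r=\max\{\|x-p_u\|,w\}$ and $a=3\sqrt{H_0(x)}$. By (11), $a\le CB\sqrt r\le CB^{-3/2}r$.

Exposure by a core implies $\|z-\gamma(s)\|\le3a$. By (9) and the definition of a ramp, exposure by a terrace or ramp of a node $v$ of level $i$ implies

$$s_v-2a\le s\le e_v+2a,\qquad\|z-c_v\|\le10N_{i-1}+a.\tag{13}$$

In every case $s\le N+2a$, and $x$ is within $2a$ of the set $\{(s',z'):s'\ge\tau+w,\ \|z'-c_u\|\le s'-\tau\}$. We may therefore assume $s-\tau\ge r/2$ and $r\le3N$.

Let $j\in\{0,\dots,\kappa-1\}$ be largest with $4N_j\le r$, and let $j=-1$ if there is none. Then $r\le4N_{j+1}$. Since $N_j\ge B^5$, this gives $a\le CN_j/B$.

At each level $i>j$, at most three nodes satisfy the first condition in (13). For a node with a far piece, $\omega_v$ is independent of $\mathcal F$ and of its ancestors' vectors. The second condition therefore has probability at most $CB^{-(d-1)}$.

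All remaining cases imply $\|z-\gamma(s)\|\le CN_j/B$, by (8). The value $\gamma(s)$ is a linear combination of the random vectors with fixed nonnegative coefficients. It suffices to find a vector independent of $\mathcal F$ whose coefficient is at least $N_j/200$, and to condition on all the others.

The knot nearest to $s$ has interpolation weight at least $1/2$. If $j=-1$, then $s\ge\tau+w/2$, so we can take this knot after $p_u$. Its value contains a new vector with coefficient at least $w/100$.

If $j\ge0$, then $s\ge\tau+2N_j$. The knot is then at or after the midpoint of the next sibling of $u$'s level-$j$ ancestor. Its value contains $\omega_v$ for some $v$ of level at least $j$ with $s_v>\tau$, with coefficient at least $N_j/100$. ∎

**Proof** [Proof of Theorem 2] Start at $0$, and add noise $\mathcal N(0,(S/d)I)$ to each gradient, where $S=16(N+1)$. Set $\nu=\max\{\|\nabla f\|,C_1\}$ where $\|\nabla f\|\ge1/9$, and $\nu=\|\nabla f\|$ elsewhere. Then (2) holds with $\Lambda_0=9C_1$.

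Let $B$ be the smallest even integer above $A\,T^{1/(2\kappa+6)}$, where $A$ is large in terms of $d$. Note that $d-2\le2\kappa+6\le d-1$.

Run the algorithm on the random instance. Some inner leaf $u$ receives, in expectation, at most $T(4/B)^\kappa$ queries whose first coordinate is interior to its interval. Modify the algorithm to halt before it exceeds ten times this number. By Markov's inequality, this changes the run with probability at most $1/10$.

For $i=0,1$, let $O_i$ return $\nabla f_i(x)$ plus noise, together with $\max\{\|\nabla f_i(x)\|,C_1\}$. We compare three runs of the modified algorithm.

*Under $O_0$*, the queries are independent of the remaining random vectors, given $\mathcal F$. By Lemma 10, some query is exposed with probability at most $CTB^{-(d-1)}\le1/10$.

*Under $O_1$*, the norm answers are the same as under $O_0$, by Lemma 9. The gradient means differ only over the interval of $u$, and by at most $2C_1$. For each instance, the chain rule bounds the Kullback–Leibler divergence between the two transcripts by

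$$10T(4/B)^\kappa\cdot\frac{2dC_1^2}S\le\frac{CT}{B^{2\kappa+6}}\le\frac1{50}.$$

By Pinsker's inequality, some query is exposed with probability at most $2/10$.

*Under the true oracle*, (12) shows that the run agrees with the run under $O_1$ until the first exposed query.

So, with probability at least $7/10$, all queries of the original algorithm have $\|\nabla f\|\ge1/9$. By averaging, this holds for some fixed instance.

Finally, replace $f$ by $x\mapsto f(x\sqrt{N+1}/4)/(N+1)$, and rescale the oracle accordingly. This gives $L=\sigma=1$ and $\Delta\le1$, and divides squared gradient norms by $S$. Since $S\le CB^{\kappa+6}\le CT^{1/2+3/(d-2)}$, the theorem follows. ∎

## Appendix B. Comparison to related works

Fix a target $\varepsilon$, and put $N_\varepsilon=L\Delta/\varepsilon^2\ge1$ and $D_\varepsilon=1+\sigma^2/\varepsilon^2$. Tuned SGD [6] reaches an average squared gradient norm of $\varepsilon^2$ in $O(N_\varepsilon D_\varepsilon)$ queries. Theorem 1 requires

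$$\big(N_\varepsilon D_\varepsilon^{1-1/d}+D_\varepsilon\big)^{1+o(1)}$$

queries. The factor multiplying $N_\varepsilon$ is now sublinear in the diversity. For fixed $L,\Delta,\sigma$, the complexity falls from $\varepsilon^{-4}$ to $\varepsilon^{-4+2/d-o(1)}$.

When $\sigma=0$, norms add nothing to gradients. Our bound is then $N_\varepsilon^{1+o(1)}$, which agrees with the $\widetilde\Omega(N_\varepsilon)$ lower bound of [10] for $d\ge6$. In very small dimensions, noisy versions of the methods in [3, 7, 10] may do better than Theorem 1.

## Appendix C. Methods for Estimating Gradients and Decreases

We use the rescaled units and the notation of A.1.

**Lemma 11** *Conditionally on the past, each estimate requested by Descend can be computed with expected cost at most $WD$ and failure probability at most $1/(MKT^2)$.*

**Proof** Let $\delta$ be the requested accuracy. We first construct an unbiased estimate with variance at most $\delta^2/36$. By Lemma 3, $\mathbb E\|\nabla f(x,\xi)\|^2\le CD$ throughout $\Omega$.

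*Gradients.* At level $0$ we have $\delta\ge\nu(q)/(4\Lambda)$. The average of $\lceil CD/\nu(q)^2\rceil$ samples at $q$ has the required variance and costs at most $CD$.

*Decreases.* Choose a polygonal path $x(s)$ from $q$ to $c$ in $\Omega$, parametrized by Euclidean length, with $\int n\,ds\le2\lambda2^k$. Query it at the points $s_j$ of a Poisson process of intensity $A/n(x(s))$, and form

$$-\frac1A\sum_jn(x(s_j))\,\big\langle\nabla f(x(s_j),\xi_j),x'(s_j)\big\rangle.$$

This has mean $f(q)-f(c)$. Its variance is at most

$$\frac{CD}A\int n\,ds\le\frac{CD\lambda2^k}A,$$

and its expected cost is

$$A\int\frac{\|\nabla f\|^2}n\,ds\le A\int n\,ds\le2A\lambda2^k.$$

Taking $A=CD\lambda2^k/\delta_k^2$ with $C$ large gives the required variance, at expected cost at most $CD\lambda^24^p\le WD$.

*Amplification.* By Chebyshev's inequality, either estimate is within $\delta/3$ of its mean with probability at least $3/4$. Form $\lceil8\log(MKT^2)\rceil$ independent copies. Return a copy that lies within $2\delta/3$ of a strict majority, or an arbitrary copy if none does. For gradients, apply this rule with the known accuracy $\nu(q)/(4\Lambda)$ in place of $\delta$, which the same batch size supports.

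By Hoeffding's inequality, a strict majority of the copies lie within $\delta/3$ of the mean, except with probability $1/(MKT^2)$. On this event a qualifying copy exists. Since any two strict majorities intersect, the returned copy is within $\delta$ of the mean. ∎
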